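# The Cost of Separable Layers in Symplectic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symplectic neural network (SympNet) whose layers depend on $p$ or on $q$ alone can fit a non-separable Hamiltonian flow only by making large, nearly cancelling moves. We determine how large. For time step $h$, the least kinetic energy of an accurate network is asymptotic to $h\,\mathcal C(H)$, where $\mathcal C(H)$ is a weighted sum of singular values that we identify for every depth. For one degree of freedom and growing depth, $\mathcal C(H)=4\pi\sum_j\lceil j/2\rceil\sigma_j$, where $\sigma_j$ are the singular values of the non-separable part of the kernel $H(p,q)$. The lower bound follows from a rigidity theorem: one term of backward error analysis recovers $H$ from the layers, with no bound on their second derivatives. In higher dimensions we assume bounded hidden Jacobians. Both the formula and the rigidity fail if accuracy is measured only in mean square.

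**Keywords:** Symplectic Neural Networks; Backward Error Analysis; Interpretability; Representation Cost; Sub-Riemannian Geometry.

## 1 Introduction

Structure-preserving networks for Hamiltonian dynamics are often built as splitting methods, in which each layer is the exact flow of a simple Hamiltonian. Such a network can be read as well as evaluated, because its layer Hamiltonians can be combined into an estimate of the Hamiltonian that produced the data.

We consider the time-$h$ flow $\phi_h^H$ of
$$\dot x=J\nabla H(x),\qquad x=(p,q)\in\mathbb R^{2n},\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},$$
with Poisson bracket $\{F,G\}=\nabla F^TJ\nabla G$. The most common SympNets alternate layers generated by functions $T(p)$ and $V(q)$. We call these networks *separable*. When $H$ is not separable, their layers carry each input on a long detour before it arrives near its starting point. The goal of this paper is to find the least possible size of this detour, and to decide whether $H$ can still be read from the layers.

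The main idea is to compute the area enclosed by the detour in two ways, once from the action of the learned map and once from the way different detours cross. Neither computation expands the layers in a power series. Our contributions are the following.

- We show that the inverse modified Hamiltonian recovers $H$ whenever the layers have total length $o(\sqrt h)$ (Proposition 2).
- We show that, for separable networks of length $O(\sqrt h)$, one backward error correction recovers $H$ (Theorem 4).
- We find the least energy of a separable network to leading order, with the exact constant, for every depth (Theorem 6 and Corollary 7).
- We construct networks that are accurate in mean square, can be cheaper by an arbitrarily large factor, and whose corrected Hamiltonian is wrong (Theorem 8).

### 1.1 Previous Work and Motivation

Separable SympNets are universal approximators (Turaev, 2002; Jin et al., 2020; Berger and Turaev, 2022). Our question comes from Tapley (2024), who introduces P-SympNets, whose layers are ridge shears in learned directions. His Figure 1 draws the layers as arrows, for $H=\frac12(p^2+2pq+3q^2)$. The arrows of a P-SympNet are short, and its layer Hamiltonians sum to nearly $H$. Those of a separable G-SympNet are long and opposed. He argues that they must be long enough for the Baker–Campbell–Hausdorff (BCH) series to diverge, which would rule out reading $H$ from them.

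The closest rigorous result is due to Janik and Benner (2025). They prove that separable networks whose layers are proportional to $h$ approximate only separable systems. He (2026) confirms this numerically and proposes other layer types. These works do not determine how large separable layers must be.

The lower bound has to cover very wide layers, which may oscillate on any scale. Classical backward error analysis (Hairer et al., 2006; Zhu et al., 2020) does not apply to them, since its remainders involve higher derivatives. Theorem 4 is in the spirit of the $C^0$-rigidity of the Poisson bracket (Cardin and Viterbo, 2008; Entov and Polterovich, 2010), but does not use it. Its planar proof draws on the description of the Calabi invariant as an average winding number, due to Fathi and to Gambaudo and Ghys (1997). Once rigidity is known, what remains is a discrete version of the isoperimetric problem of Gaveau (1977) and Brockett (1982). The energy we minimize is a discrete analogue of the kinetic regularizer of Finlay et al. (2020).

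Section 2 explains when $H$ can be read from the layers. Section 3 computes the least energy, and Section 4 treats mean-square accuracy. The longer proofs are in the appendices.

## 2 Reading a Hamiltonian from the Layers

### 2.1 Length and Energy

Let $Q=[-\frac12,\frac12]^n$ and $\Omega=Q\times Q$, and write $\|\cdot\|$ for the $L^2(\Omega)$ norm. The Hamiltonian $H$ is smooth near $\Omega$. Test functions are smooth and compactly supported in the interior of $\Omega$. We write $F^\circ$ for the projection of $F$ onto the orthogonal complement of the separable functions $f(p)+g(q)$ in $L^2(\Omega)$.

**Definition 1.** A *SympNet* is a map $\Phi=\phi^{K_k}\circ\dots\circ\phi^{K_1}$, where each $K_i$ is a smooth shear Hamiltonian on $\mathbb R^{2n}$ with time-one flow $\phi^{K_i}(x)=x+J\nabla K_i(x)$. It is *separable with $m$ blocks* if $k=2m$, $K_{2i-1}=T_i(p)$ and $K_{2i}=V_i(q)$. Its *length* and *energy* are
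$$\ell=\sum_i\|\nabla K_i\|,\qquad E=\frac k2\sum_i\|\nabla K_i\|^2 .$$

The time step is absorbed into the $K_i$, and the width of the layers is unrestricted. The number $\|\nabla K_i\|$ is the root-mean-square length of the $i$th arrow, and $\ell^2\le2E$. We also put
$$\bar K=\sum_iK_i,\qquad B=\frac12\sum_{j<i}\{K_i,K_j\}.$$
Thus $\bar K/h$ is the inverse modified Hamiltonian, and $(\bar K+B)/h$ is its first backward error correction.

We study families $\Phi_h$ as $h\to0$ and usually drop the index. We write $F_h\rightharpoonup F$ *modulo constants* if $\int\psi(F_h-F)\to0$ for every test function $\psi$ of mean zero.

It helps to run the layers in continuous time. For $t\in[0,k]$ let $K_t=K_{\lceil t\rceil}$, let $g_t$ be the flow of $K_t$, and write $x_t=g_t(x)$. Then $g_k=\Phi$, each $g_t$ preserves volume, and each trajectory is a polygon.

### 2.2 The Inverse Modified Hamiltonian

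**Proposition 2.** *For every test function $\chi$ there is a constant $C=C(\chi,H)$ such that, for small $h$, every SympNet satisfies*
$$\Big|\int\chi\,\nabla(\bar K-hH)\Big|\le C\big(\ell^2+h^2+\|\Phi-\phi_h^H\|\big).$$

*Proof.* For a test function $f$ we have $\frac d{dt}f\circ g_t=\{f,K_t\}\circ g_t$. Volume preservation gives
$$\|f\circ g_t-f\|_{L^2(\mathbb R^{2n})}\le\|\nabla f\|_\infty\,\ell.\tag{1}$$
Applying (1) to $\chi$, we obtain
$$\int\chi\,(f\circ\Phi-f)=\int_0^k\!\!\int(\chi\circ g_t^{-1})\{f,K_t\}\,dx\,dt=\int\chi\{f,\bar K\}+O(\ell^2).$$
The left side is also $h\int\chi\{f,H\}+O(h^2+\|\Phi-\phi_h^H\|)$. Now take $f$ equal to a coordinate function near the support of $\chi$. ∎

Suppose that $\|\Phi-\phi_h^H\|=o(h)$. If $\ell=o(\sqrt h)$, it follows that $\bar K/h\rightharpoonup H$ modulo constants, whether or not the BCH series converges. A limit of separable functions is separable. So if $H^\circ\neq0$, separable networks must have $\liminf\ell^2/h>0$.

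### 2.3 The First Backward Error Correction

At length $\sqrt h$ the bracket term $B$ is as large as $hH$. We now show that nothing else contributes at this order.

**Definition 3.** A family of SympNets is *admissible* for $H$ if
$$\sup_\Omega|\Phi_h-\phi_h^H|=o(h),\qquad\sup_\Omega|D\Phi_h|=O(1).$$
For $n\ge2$ we also require the Jacobians of all partial compositions $\phi^{K_i}\circ\dots\circ\phi^{K_1}$ to be bounded on $\Omega$, uniformly in $h$ and $i$.

For $n=1$ this is a condition on the learned map alone. The hidden layers may have arbitrarily large Jacobians and may send some inputs far outside $\Omega$. For $n\ge2$ the extra condition excludes exploding gradients, but still allows rapidly oscillating layers.

**Theorem 4 (Rigidity of the first correction).** *Every admissible family of separable SympNets with $\ell=O(\sqrt h)$ satisfies*
$$\frac{\bar K+B}{h}\rightharpoonup H\quad\text{modulo constants.}$$

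The proof is in Appendix A. On average, the action of a trajectory is $\bar K+2B$ minus the area it encloses. The difficulty is that oscillating layers could make the trajectories curl and enclose additional area. We show that they cannot: the mean area is $B$.

## 3 The Least Energy of a Separable SympNet

Theorem 4 reduces the minimization of $E$ to a problem about closed polygons in a Hilbert space.

### 3.1 A Discrete Isoperimetric Inequality

Let $\mathcal V\subset L^2(Q;\mathbb R^n)$ be the closed subspace of gradients. An element $W$ of the Hilbert tensor product $\mathcal V\otimes\mathcal V$ is a matrix-valued kernel $W(p,q)$. Let $\sigma_1(W)\ge\sigma_2(W)\ge\dots$ be its singular values as an integral operator, and let $\operatorname{tr}W\in L^2(\Omega)$ be its pointwise trace. Define the weights
$$c_j(m)=\begin{cases}4m\sin\big(\pi\lceil j/2\rceil/m\big),&j<m,\\ \infty,&j\ge m,\end{cases}\qquad c_j(\infty)=4\pi\lceil j/2\rceil,$$
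with the convention $\infty\cdot0=0$.

**Lemma 5.** *Let $\alpha_i,\beta_i\in\mathcal V$, $i=1,\dots,m$, satisfy $\sum\alpha_i=\sum\beta_i=0$, and let $W=\sum_{j\le i}\alpha_j\otimes\beta_i$. Then*
$$m\sum_i\big(\|\alpha_i\|^2+\|\beta_i\|^2\big)\ge\sum_jc_j(m)\,\sigma_j(W).$$
*Every $W$ of rank less than $m$ has such a representation with equality, in which the $\alpha_i$ and $\beta_i$ are combinations of the singular vectors of $W$.*

The proof is in Appendix B. In the optimal representation, the $j$th singular pair oscillates $\lceil j/2\rceil$ times over the depth of the network.

### 3.2 The Asymptotic Cost

For $m\in\{1,2,\dots,\infty\}$ define
$$\mathcal C_m(H)=\inf\Big\{\sum_jc_j(m)\,\sigma_j(W):\ W\in\mathcal V\otimes\mathcal V,\ (\operatorname{tr}W)^\circ=H^\circ\Big\}.$$

**Theorem 6 (Least energy).** *Let $m_h\to m\in\{1,2,\dots,\infty\}$.*

1. *Every admissible family of separable SympNets with $m_h$ blocks satisfies $\liminf E/h\ge\mathcal C_m(H)$.*
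2. *If $\mathcal C_m(H)<\infty$, there is such a family with $E/h\to\mathcal C_m(H)$.*
3. *We have $\mathcal C_\infty(H)<\infty$ and $\mathcal C_m(H)\ge8n^{-1/2}\|H^\circ\|$.*

The proof is in Appendix C. By $C^2$-density on compact sets (Hornik, 1991), the networks in part 2 can be taken to be G-SympNets with a smooth sigmoidal activation. In contrast, a polynomial $H$ is a finite sum of ridge polynomials $R_i$, and the P-SympNet with $K_i=hR_i$ is admissible with $E=O(h^2)$.

The theorem also determines the least total length up to a factor $\sqrt2$. Replace each layer $K_i$ by $N_i=\max(1,\lceil N\|\nabla K_i\|\rceil)$ blocks, each consisting of $K_i/N_i$ and a zero layer. This does not affect $\Phi$, $\bar K$, $B$ or admissibility, and the new energy satisfies
$$E\le\ell^2+k\ell/N.\tag{2}$$
Letting $N\to\infty$, we see that the least limiting value of $\ell^2/h$ over all depths lies between $\mathcal C_\infty(H)$ and $2\,\mathcal C_\infty(H)$.

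### 3.3 One Degree of Freedom

**Corollary 7.** *Let $n=1$, and let $\sigma_j$ be the singular values of the kernel $H^\circ(p,q)$. Then*
$$\mathcal C_\infty(H)=4\pi\sum_j\lceil j/2\rceil\,\sigma_j .$$
*For finite $m$,*
$$\mathcal C_m(H)=4m\sum_{j<m}\sin\Big(\frac{\pi\lceil j/2\rceil}{m}\Big)\sigma_j$$
*if $H^\circ$ has rank less than $m$, and $\mathcal C_m(H)=\infty$ otherwise.*

*Proof.* Here $\mathcal V=L^2(Q)$ and $\operatorname{tr}W=W$. The operator $W^\circ$ is the compression of $W$ to functions of mean zero, so $\sigma_j(W)\ge\sigma_j(W^\circ)$. The infimum is therefore attained at $W=H^\circ$. ∎

For $H=\frac12(p^2+2pq+3q^2)$ we have $H^\circ=pq$ and $\sigma_1=1/12$. With four layers the least energy is asymptotic to $2h/3$, and as the depth grows it becomes $\pi h/3$. The four optimal layers are, to leading order, $\frac{\sqrt h}2(p^2,q^2,-p^2,-q^2)$, and no increase in width improves on them. For $H=e^{pq}$ the rank is infinite, so $E/h\to\infty$ at every fixed depth.

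## 4 Accuracy in Mean Square

Training usually controls only the mean-square error. This is enough for Proposition 2, but not for Theorems 4 and 6.

**Theorem 8.** *Let $n=1$ and $M>\max_\Omega|H^\circ|$. There is a family of separable SympNets such that, for small $h$,*
$$\|\Phi_h-\phi_h^H\|=o(h),\qquad E\le32Mh,\qquad\frac{\bar K+B}{h}\rightharpoonup H-H^\circ\quad\text{modulo constants.}$$

The proof is in Appendix D. These networks store information in the low-order digits of $p$ and $q$. They reproduce the flow on all but a very small set, while their corrected Hamiltonian contains no trace of $H^\circ$.

The saving can be arbitrarily large. Take $H=\sum_{j=1}^Nb_j(p)b_j(q)$, where the $b_j$ are rescaled copies of one mean-zero bump with $\max|b_j|=1$, supported on disjoint intervals of length $1/N$. There are $N$ equal nonzero singular values, each of order $1/N$. So $\mathcal C_m(H)$ is at least a constant times $N$, for every $m$. In mean square, energy $33h$ suffices for every $N$.

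## 5 Discussion and conclusion

Separable layers must indeed be large when $H$ is not separable, and their total length is of order $\sqrt h$ at best. This does not make the network uninterpretable. In an admissible network of that length, the non-separable part of $H$ is carried by the first bracket term. The cost of producing it depends on the singular values of $H$, with weights that favor low rank.

Our results are asymptotic in $h$, and they describe what networks can represent rather than what training finds. Two questions remain open. We do not know whether the bound on hidden Jacobians is needed for $n\ge2$, where the winding number argument has no direct analogue. We also do not know the exact least energy under mean-square accuracy. Proposition 2 and Theorem 8 show only that it has order $h$ when $n=1$ and $H^\circ\ne0$.

## Appendix A. Proof of Theorem 4

Fix a test function $\psi$ of mean zero, and an open cube $U$ that contains its support and has closure inside the interior of $\Omega$. Normalize each $K_i$ to have mean zero on $\Omega$. Since each layer depends on $p$ or on $q$ alone,
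$$\|\{K_t,K_s\}\|\le\|\nabla K_t\|\,\|\nabla K_s\|.\tag{3}$$

Let $L(x)=\int_0^k1_\Omega(x_t)|\dot x_t|\,dt$. By Minkowski's inequality and volume preservation, $\|L\|\le\ell$. Put $\rho=h^{1/8}$ and $G_0=\{x\in U:L(x)\le\rho\}$, so that
$$|U\setminus G_0|=O(h^{3/4}).$$
For small $h$, trajectories starting in $G_0$ stay in $\Omega$.

For $n=1$ let $G=G_0$. For $n\ge2$ let $G=U$. In the second case the maps $g_t$ are uniformly Lipschitz on $\Omega$, being convex combinations of consecutive partial compositions. Every point of $U$ is within $o(1)$ of $G_0$, and hence
$$r:=\sup_{t,\;x\in U}|x_t-x|\to0 .$$
In both cases, the trajectory of $x\in G$ stays in $\Omega$ and has length $L(x)$. By (1), the functions $\psi_t=(\psi1_G)\circ g_t^{-1}$ satisfy
$$\sup_t\|\psi_t-\psi\|\to0.\tag{4}$$

### A.1 The Action

Let $\omega(\xi,\xi')=J\xi\cdot\xi'$. On $(t,x)$-space put $y=x_t$, $Z=y-x$ and $\kappa=K_t(y)$. Define the area and the action by
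$$a_t=\frac12\int_0^t\omega(Z,\dot Z)\,ds,\qquad A_t=\int_0^t\kappa\,ds-a_t .$$
Write $\omega_x,\omega_y$ for the pullbacks of $\sum dp_i\wedge dq_i$ by $x,y$, and let $\eta=\frac12\omega(Z,dx+dy)$. Hamilton's equations give
$$d\eta=\omega_y-\omega_x=d\kappa\wedge dt,\qquad\eta(\partial_t)=\dot a .$$
Thus $\eta-\kappa\,dt$ is closed and vanishes on the slice $t=0$. Integrating in $t$,
$$\eta=\kappa\,dt-dA.\tag{5}$$

At $t=k$ we have $Z=hJ\nabla H+e$, with $e=o(h)$ and $DZ=O(1)$ uniformly on $\Omega$. So (5) gives
$$dA_k=h\,dH-\omega(e,dx)-\tfrac12\omega(e,dZ)-\tfrac h2\,\omega(J\nabla H,dZ).$$
Integrate along a segment in $\Omega$. The two terms containing $e$ contribute $o(h)$, and the last term contributes $O(h^2)$ after integration by parts. Hence, for a constant $c=c(h)$,
$$A_k=hH+c+o(h)\quad\text{uniformly on }\Omega.\tag{6}$$
On the other hand, $K_t(x_t)-K_t(x)=\int_0^t\{K_t,K_s\}(x_s)\,ds$, so
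$$A_k(x)=\bar K(x)+\iint_{s<t}\{K_t,K_s\}(x_s)\,ds\,dt-a_k(x).\tag{7}$$

Multiply (6) and (7) by $\psi1_G$ and integrate. By (3) and (4), the double integral contributes $2\int\psi B+o(h)$.

For $n=1$ we must also account for $U\setminus G$. There $|K_i|\le\|\nabla K_i\|$ on $\Omega$, so $|\bar K|\le\ell$ on $\Omega$ and $|A_k|\le\ell+L^2$ on $G$. Evaluating (6) at a point of $G$ with $L=O(\ell)$ gives $c=O(\sqrt h)$. The terms $\bar K$, $c$ and $hH$ therefore contribute $O(h^{5/4})$ on $U\setminus G$.

In every dimension we obtain
$$h\int\psi H=\int\psi\,(\bar K+2B)-\int_G\psi\,a_k+o(h).$$
The theorem now follows from the next lemma.

**Lemma 9 (Mean area).** $\displaystyle\int_G\psi\,a_k=\int\psi B+o(h).$

### A.2 Proof of Lemma 9 for $n=1$

Let $\epsilon=\sup_\Omega|\Phi-\mathrm{id}|=O(h)$. For $x\in G$, close the trajectory with the chord from $\Phi(x)$ to $x$. Let $w(x,z)$ be the winding number of this polygon about $z$. Then $a_k(x)=\int w(x,z)\,dz$, and $w(x,z)=0$ for $|z-x|>L(x)$.

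The number $|w(x,z)|$ is at most the number of times the polygon crosses the line through $z$ on which $p$ is constant. This gives
$$\int|w(x,z)|\,dz\le4L(x)^2,\qquad\int_G|w(x,z)|\,dx\le\ell+2\epsilon.\tag{8}$$
For the second bound, a layer $V_i$ carries an area of at most $\|V_i'\|$ across the line within $\Omega$. The chord meets the line only if $x$ is within $\epsilon$ of it.

*Crossings.* For almost every pair $x,x'\in G$, no vertex of one trajectory shares a coordinate with a vertex of the other. The map
$$(t,s)\mapsto x_t-x'_s,\qquad0\le s\le t\le k,$$
then has only nondegenerate zeros, all in the interior of this triangle. Its Jacobian at a crossing $z=x_t=x'_s$ is $\{K_t,K_s\}(z)$. Let $N(x,x')$ be the signed number of zeros. Computing the degree along the three sides of the triangle gives
$$N(x,x')=w(x,x')+w(x',\Phi(x))-R(x,x').\tag{9}$$
Here $R$ is the winding number about $0$ of the path $t\mapsto x_t-x'_t$, closed by the segments from $\Phi(x)-\Phi(x')$ to $\Phi(x)-x'$ and then to $x-x'$. We integrate each term of (9) against $\psi(x)$ over $G\times G$.

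*The term $N$.* For two layers of different types, the map $(t,s,z)\mapsto(g_t^{-1}z,g_s^{-1}z)$ has Jacobian of absolute value $|\{K_t,K_s\}(z)|$. By the area formula,
$$\iint\psi(x)N\,dx\,dx'=\iint_{s<t}\int\psi_t\,1_{g_sG}\,\{K_t,K_s\}\,dz\,ds\,dt .$$
Since $\psi_s$ vanishes off $g_sG$, we have $\|\psi_t1_{g_sG}-\psi\|\le\|\psi_t-\psi\|+\|\psi_s-\psi\|$. By (3) and (4), the integral is $2\int\psi B+o(h)$.

*The terms $w$.* By (8), the first is
$$\int_G\psi\,a_k+O(\sqrt h\,|U\setminus G|)=\int_G\psi\,a_k+o(h).$$
The second equals $\int_G\int\psi_k(z)\,w(x',z)\,dz\,dx'$. The diffeomorphism $\Phi$ is within $\epsilon$ of the identity on $\Omega$, so $\Phi(\Omega)$ contains the support of $\psi$ and $\|\psi_k-\psi\|_{L^1}=O(h^{3/4})$. By (8), replacing $\psi_k(z)$ by $\psi(z)$ costs $O(h^{5/4})$, and replacing $\psi(z)$ by $\psi(x')$ costs $O(\rho h)$. This term is therefore also $\int_G\psi\,a_k+o(h)$.

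*The term $R$.* The integer $R$ is defined and locally constant on the connected set $\{(x,x')\in\Omega^2:|x-x'|>2\epsilon\}$. It vanishes for two well separated points of $G$, and hence on this whole set. For the remaining pairs,
$$|R|\le1+\frac1{2\pi}\int_0^k\frac{|\dot x_t|+|\dot x'_t|}{|x_t-x'_t|}\,dt .$$
For fixed $x$ and $t$, the points $x'_t$ with $|x'-x|\le2\epsilon$ fill a set of area $4\pi\epsilon^2$. The integral of $|x_t-x'_t|^{-1}$ over such a set is at most $4\pi\epsilon$. The same holds with $x$ and $x'$ exchanged. Thus
$$\iint_{G\times G}|R|=O(\epsilon^2+\epsilon\ell)=o(h).$$

Inserting these estimates in (9) proves the lemma for $n=1$. ∎

### A.3 Proof of Lemma 9 for $n\ge2$

We use a Chern–Simons transgression on $[0,k]\times U$. Put
$$u=\omega(Z,dx),\qquad v=\omega(Z,dy),\qquad\gamma=\omega(dx,dy),$$
so that $du=\gamma-2\omega_x$ and $dv=2\omega_y-\gamma$. For real parameters $\lambda,\mu$ let $\tau=\omega_x+\lambda\,du+\mu\,dv$. Regard
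$$\Xi=(u\wedge\tau^n)\,d\lambda+(v\wedge\tau^n)\,d\mu$$
as a form-valued one-form on the $(\lambda,\mu)$-plane. Its curl is $n\,d(u\wedge v\wedge\tau^{n-1})$. We compare two paths from $(0,0)$ to $(\frac12,\frac12)$, each parameterized by $s\in[0,1]$.

On the parabola $(s-s^2/2,\,s^2/2)$ we have $\tau=\omega_z$, where $z=x+sZ$, and $\Xi=\omega(Z,dz)\wedge\omega_z^n\,ds$. This vanishes, being of degree $2n+1$ in the $2n$ differentials of $z$.

On the segment $(s/2,s/2)$ we have $\Xi=\eta\wedge(\omega_x+s\,d\eta)^n\,ds$. Green's theorem therefore gives
$$\int_0^1\eta\wedge(\omega_x+s\,d\eta)^n\,ds=d\Theta,\qquad\Theta=u\wedge v\wedge P(\omega_x,\omega_y,\gamma),$$
where $P$ is a polynomial depending only on $n$. Now use (5), the relation $(d\eta)^2=0$, and the identity $n\,dF\wedge dF'\wedge\omega_x^{n-1}=\{F',F\}\,\omega_x^n$. The result is
$$\big(\dot a-\tfrac12\{\kappa,A\}\big)\,dt\wedge\omega_x^n=d\Theta,\tag{10}$$
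where the bracket is taken in $x$.

Multiply (10) by $\psi(x)$ and apply Stokes' theorem on each layer. The restriction of $\Theta$ to time slices is continuous in $t$, so the interior boundary terms cancel. The Jacobians are bounded, so the boundary term at $t=k$ is $O(h^2)$. The form $d\psi\wedge\Theta$ contains $dt$ once, through some $dy$, and is therefore $O(|Z|^2|\dot y|)$. Its integral is $O(r\ell^2)=o(h)$. Hence
$$\int\psi\,a_k=\frac12\int_0^k\!\!\int\psi\,\{\kappa_t,A_t\}\,dx\,dt+o(h).$$

Let $S_t=\int_0^tK_s\,ds$, so that $B=\frac12\int_0^k\{K_t,S_t\}\,dt$. Integration by parts gives
$$\int\psi\big(\{\kappa_t,A_t\}-\{K_t,S_t\}\big)=\int(A_t-S_t)\{\psi,\kappa_t\}+\int(\kappa_t-K_t)\{S_t,\psi\}.$$
By (3) and the Jacobian bound, the following estimates hold in $L^2(U)$:
$$\|\kappa_t-K_t\|\le\ell\|\nabla K_t\|,\quad\|A_t-S_t\|\le\ell^2+r\ell,\quad\|\nabla\kappa_t\|\le C\|\nabla K_t\|,\quad\|\nabla S_t\|\le\ell .$$
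After integration in $t$, the difference is $O(\ell^3+r\ell^2)=o(h)$. ∎

## Appendix B. Proof of Lemma 5

Consider the bilinear form $\sum_{j\le i}\xi_j\zeta_i$ on mean-zero vectors in $\mathbb R^m$. It is represented by the inverse of the cyclic difference operator. That operator has singular values
$$d_l=2\sin\big(\pi\lceil l/2\rceil/m\big),\qquad l=1,\dots,m-1,$$
in nondecreasing order, and $c_l(m)=2md_l$. After orthogonal changes of variable, which preserve the sums of squares,
$$W=\sum_{l<m}d_l^{-1}\,\alpha'_l\otimes\beta'_l,$$
where the $\alpha'_l,\beta'_l$ are unconstrained. In particular $W$ has rank less than $m$.

Write $W=\sum\sigma_je_j\otimes f_j$ with $\sigma_j>0$ and orthonormal systems $e_j$ and $f_j$. The choice $\alpha'_l=\sqrt{d_l\sigma_l}\,e_l$, $\beta'_l=\sqrt{d_l\sigma_l}\,f_l$ gives equality.

For the inequality we use a trace argument of the kind found in Bai and Li (2012). Define $\xi_j,\zeta_j\in\mathbb R^{m-1}$ by
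$$(\xi_j)_l=\frac{\langle\alpha'_l,e_j\rangle}{\sqrt{d_l\sigma_j}},\qquad(\zeta_j)_l=\frac{\langle\beta'_l,f_j\rangle}{\sqrt{d_l\sigma_j}} .$$
Then $\xi_i\cdot\zeta_j=\delta_{ij}$. Put $z_j=(\xi_j+\zeta_j)/2$ and $\Lambda=\operatorname{diag}(d_l)$. Bessel's inequality and convexity give
$$\sum_l\big(\|\alpha'_l\|^2+\|\beta'_l\|^2\big)\ge\sum_j\sigma_j\big(\xi_j^T\Lambda\xi_j+\zeta_j^T\Lambda\zeta_j\big)\ge2\sum_j\sigma_j\,z_j^T\Lambda z_j .$$
The Gram matrix of the $z_j$ is the identity plus the Gram matrix of the $(\xi_j-\zeta_j)/2$, so it is at least the identity. By Ky Fan's principle,
$$\sum_{j\le s}z_j^T\Lambda z_j\ge d_1+\dots+d_s\quad\text{for every }s\le\operatorname{rank}W .$$
Since the $\sigma_j$ are nonincreasing, summation by parts completes the proof. ∎

## Appendix C. Proof of Theorem 6

*Part 1.* We may pass to a subsequence along which $E/h$ converges to a finite lower limit. Then $\ell=O(\sqrt h)$. Put
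$$\alpha_i=\frac{\nabla T_i}{\sqrt h},\qquad\beta_i=\frac{\nabla V_i}{\sqrt h},\qquad W_h=\sum_{j\le i}\alpha_j\otimes\beta_i .$$
The sums $\bar\alpha=\sum\alpha_i$ and $\bar\beta=\sum\beta_i$ are bounded in $\mathcal V$, and they tend weakly to zero by Proposition 2. The kernels $W_h$ are bounded, so we may assume that they converge weakly to some $W$. A direct calculation gives
$$B/h=\operatorname{tr}W_h-\tfrac12\,\bar\alpha(p)\cdot\bar\beta(q).\tag{11}$$
Apply Theorem 4 to test functions $\psi_1(p)\psi_2(q)$ whose factors both have mean zero. These annihilate $\bar K$, and we obtain $(\operatorname{tr}W)^\circ=H^\circ$.

Fix a finite $s\le\operatorname{rank}W$. Let $P$ and $P'$ project onto the first $s$ left and right singular vectors of $W$. The vectors $P(\alpha_i-\bar\alpha/m_h)$ and $P'(\beta_i-\bar\beta/m_h)$ sum to zero, and their sums of squares are no larger than before. Since $P\bar\alpha$ and $P'\bar\beta$ tend to zero in norm, the kernel formed from these vectors converges in norm to the rank-$s$ truncation of $W$. Lemma 5 gives
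$$\lim E/h\ge\sum_{j\le s}c_j(m)\,\sigma_j(W).$$
Letting $s$ increase proves part 1.

*Part 2.* Fix $\nu>0$, and take $W$ in the definition of $\mathcal C_m(H)$ with cost below $\mathcal C_m(H)+\nu$. Let $\varphi_\varepsilon$ be a nonnegative mollifier supported in the ball of radius $\varepsilon$, and put
$$(M_\varepsilon f)(p)=(f*\varphi_\varepsilon)\big((1-4\varepsilon)p\big).$$
This operator maps $\mathcal V$ to gradients that are smooth near $Q$, and its norm is at most $(1-4\varepsilon)^{-n/2}$. The operator $M_\varepsilon\otimes M_\varepsilon$ commutes with the trace, preserves separable functions, and is bounded from $L^2(\Omega)$ to $C^1(\Omega)$. Moreover $(M_\varepsilon\otimes M_\varepsilon)H\to H$ in $C^1(\Omega)$.

Choose $\varepsilon$ small, and then apply $M_\varepsilon\otimes M_\varepsilon$ to a sufficiently long truncation of the singular value expansion of $W$. We obtain a smooth kernel $W'$ of finite rank less than $m$, and smooth functions $f(p)$, $g(q)$, such that
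$$\sigma_j(W')\le(1+\nu)\sigma_j(W),\qquad\|\operatorname{tr}W'+f+g-H\|_{C^1(\Omega)}<\nu .$$
For small $h$, represent $W'$ optimally with $m_h$ terms by Lemma 5, and define the layers by
$$\nabla T_i=\sqrt h\,\alpha_i+\frac h{m_h}\nabla f,\qquad\nabla V_i=\sqrt h\,\beta_i+\frac h{m_h}\nabla g .$$
Then $\limsup E/h\le(1+\nu)(\mathcal C_m(H)+\nu)$.

The layers lie in a fixed finite-dimensional space of smooth functions, which we extend smoothly to $\mathbb R^{2n}$. Thus $\sum_i\|K_i\|_{C^3}=O(\sqrt h)$ near $\Omega$, and all hidden Jacobians are $I+O(\sqrt h)$. Since $\bar K=h(f+g)$ up to a constant, Taylor expansion and (11) give
$$\Phi=\mathrm{id}+J\nabla(\bar K+B)+O(h^{3/2})=\mathrm{id}+hJ\nabla(f+g+\operatorname{tr}W')+O(h^{3/2}).$$
The uniform error is at most a constant times $\nu h$ for small $h$. Letting $\nu\to0$ sufficiently slowly produces an admissible family, and part 1 shows that $E/h\to\mathcal C_m(H)$.

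*Part 3.* By the Malgrange–Ehrenpreis theorem, the constant-coefficient operator $\nabla_p\cdot\nabla_q$ has a fundamental solution. Convolving it with a cutoff of $H$ gives a smooth $F$ with $\nabla_p\cdot\nabla_qF=H$ on $\Omega$. The smooth kernel $W=(\nabla_p\otimes\nabla_q)F$ has rapidly decaying singular values, so $\mathcal C_\infty(H)<\infty$. The lower bound follows from $c_j(m)\ge8$ and $\|\operatorname{tr}W\|\le\sqrt n\sum_j\sigma_j(W)$. ∎

## Appendix D. Proof of Theorem 8

Choose $M'$ with $\max_\Omega|H^\circ|<M'<M$. Put $\delta=\sqrt{M'h}$ and $\Delta=\arccos(H^\circ/M')$, which is smooth near $\Omega$.

*A model with a hidden phase.* Adjoin a variable $\xi\in\mathbb R/2\pi\mathbb Z$, and consider the vector fields
$$X_\theta=\cos(\xi+\theta)\,\partial_q,\qquad Y_\theta=-\cos(\xi+\theta+\Delta)\,(\partial_p-\Delta_p\,\partial_\xi).$$
The flow of $Y_\theta$ conserves $\xi+\Delta$ and moves $p$ at constant speed. The $(p,q)$ components of $[X_\theta,Y_\theta]$ are
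$$\big(\cos(\xi+\theta)\sin(\xi+\theta+\Delta)\,\Delta_q,\ \ \sin(\xi+\theta)\cos(\xi+\theta+\Delta)\,\Delta_p\big).$$
Their sum over $\theta\in\{0,\pi/2\}$ is $J\nabla\cos\Delta$, independently of $\xi$. Follow the flows of $X_\theta,Y_\theta,-X_\theta,-Y_\theta$, each for time $\delta$, first for $\theta=0$ and then for $\theta=\pi/2$. These eight steps move $(p,q)$ by $hJ\nabla H^\circ+O(h^{3/2})$, whatever the initial phase.

*Realization by shears.* Fix $h$, and for the moment allow piecewise continuous layers. For a small $\varepsilon$ define the phases $\xi=p/\varepsilon$ and $\zeta=q/\varepsilon$ modulo $2\pi$. We use two kinds of layer.

- A *long* layer adds $\pm\delta\cos(\xi+\theta)$ to $q$, or $\pm\delta\cos(\zeta+\theta)$ to $p$, rounded to a multiple of $2\pi\varepsilon$. It leaves both phases unchanged.
- A *short* layer moves a point by less than $2\pi\varepsilon$. It adds a prescribed function of $(p,\xi)$ to $\zeta$, or a prescribed function of $(q,\zeta)$ to $\xi$.

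A step of $X_\theta$ is one long layer. For $Y_\theta$ we need two further operations. First, the short layers $\zeta\mathrel{+}=\xi$, $\xi\mathrel{-}=\zeta$, $\zeta\mathrel{+}=\xi$ perform the exchange $(\xi,\zeta)\mapsto(-\zeta,\xi)$. Second, for an interval $I$ and a smooth function $b$, apply
$$\xi\mathrel{+}=b(q),\qquad\zeta\mathrel{+}=1_I(p)\,\xi,\qquad\xi\mathrel{-}=b(q),\qquad\zeta\mathrel{-}=1_I(p)\,\xi .$$
This is the register trick of Ben-Or and Cleve (1992). It restores $\xi$ and adds $1_I(p)b(q)$ to $\zeta$, up to $O(\varepsilon)$, unless $p$ is within $O(\varepsilon)$ of an endpoint of $I$. Repeating it over a partition into intervals of length $h^2$ adds $\Delta(p,q)+O(h^2)$ to $\zeta$. The number of layers used does not depend on $\varepsilon$.

A step of $Y_\theta$ now consists of exchanging the phases, adding $\Delta$, applying a long layer to $p$, subtracting $\Delta$ at the new position, and exchanging back. After the eight steps we append one block for the separable Hamiltonian $h(H-H^\circ)$.

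*Accuracy.* The exceptional inputs have measure tending to zero with $\varepsilon$, because shears preserve area. They move by at most $8\delta+O(h)$, up to a term that vanishes with $\varepsilon$. So $\|\Phi-\phi_h^H\|=O(h^{3/2})$ once $\varepsilon$ is small enough. We then smooth each layer's displacement, changing it only on a set of very small measure and keeping its bound. By area preservation this changes the output only on a set of very small measure, and the estimate persists.

*Energy.* As $\varepsilon\to0$, each of the eight long layers has norm tending to $\delta/\sqrt2$, and the total length of the short layers tends to zero. Hence $\ell^2=(32+o(1))M'h$ for a suitable choice of $\varepsilon=\varepsilon(h)$. Subdividing as in (2) gives $E\le32Mh$.

*The corrected Hamiltonian.* For fixed $h$, the gradient of every long or short layer tends weakly to zero as $\varepsilon\to0$. Its mean-zero Hamiltonian therefore tends uniformly to zero. Its brackets with the other layers tend weakly to zero, since each nonzero bracket is a product of a function of $p$ and a function of $q$. Only the last block remains, and it contributes $h(H-H^\circ)+O(h^2)$ to $\bar K+B$. Since $\|B\|=O(h)$, a diagonal choice of $\varepsilon(h)$ over a countable dense set of test functions proves the last assertion. ∎
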